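# Agnostic Learning without a Noise Promise: The Star Number Characterizes Communication-Efficient Distributed Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed classification, accuracy and communication are in tension. Boosting fits realizable data with polylogarithmic communication, but on noisy data the known protocols either lose a constant factor in the error or pay for every mistake of the best hypothesis. Filmus, Mehalel and Moran (2022) asked which classes can be learned to optimal error with polylogarithmic communication at every noise level, and whether any infinite class can. We answer both questions: *these are exactly the classes of finite star number*. They include thresholds and decision stumps. Randomization is essential, since only finite classes have such deterministic protocols.

The characterization follows from bounds that hold for every class on a finite domain. Let $\mathfrak s$ be its star number, $\gamma$ its factorization norm and $d\le\mathfrak s$ its VC dimension. With $k$ players, the randomized communication complexity lies between $\widetilde\Omega(\mathfrak s+\gamma)$ and $\widetilde O(k\,\mathfrak s\gamma\sqrt d)$. Our protocol uses a linear sketch that either sharpens its estimates of all near-optimal hypotheses or produces an improper classifier that beats all of them.

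## 1 Introduction

A learner whose sample is spread over several machines faces two demands. Its classifier should be as accurate as the best hypothesis of a reference class, and the machines should exchange far fewer bits than they hold. For realizable data, distributed boosting meets both demands for every VC class (Balcan et al., 2012; Daumé et al., 2012).

Noise changes the picture. Let $\mathrm{OPT}$ be the number of mistakes of the best hypothesis. Polylogarithmic communication still gives error $O(\mathrm{OPT})$ (Balcan et al., 2012; Chen et al., 2016). To reach error at most $\mathrm{OPT}$, the protocol of Filmus et al. (2022) communicates an amount proportional to $\mathrm{OPT}$. Extending an argument of Kane et al. (2019), they show that this is necessary for singletons. They note that finite classes avoid the dependence, and ask in their Section 6:

> Is there a natural characterization of those classes which are learnable without any promise on OPT? Are there infinite classes with this property?

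Even thresholds on a line look hard, because finding an optimal threshold on $n$ points requires $\Omega(n)$ bits (Remark 5.3). We show that one can nevertheless *match* the optimal threshold with polylogarithmic communication. More generally, we determine the complexity of every class up to a fixed polynomial and logarithmic factors. Table 1 gives three examples.

**Table 1:** Bits needed to reach error $\mathrm{OPT}$ on $n$ points, for a constant number of players and samples of size up to $3n^2$.

| Class | Star number | Factorization norm | Deterministic | Randomized |
|---|---|---|---|---|
| Singletons | $\Theta(n)$ | $O(1)$ | $\widetilde\Theta(n)$ | $\widetilde\Theta(n)$ (known) |
| Parities | $\log n$ | $\sqrt n$ | $\widetilde\Theta(n)$ | $\widetilde\Theta(\sqrt n)$ |
| Thresholds | $2$ | $O(\log n)$ | $\widetilde\Theta(n)$ | $O(\log^4 n)$ |

**Contributions and organization.** We first treat a class on a finite domain and then pass to arbitrary classes.

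- *Upper bound (Section 3).* Every class can be learned to error $\mathrm{OPT}$ with $\widetilde O(k\,\mathfrak s\gamma\sqrt d)$ bits (Theorem 3.4).
- *Lower bounds (Section 4).* Every randomized protocol, even an improper one, needs $\widetilde\Omega(\mathfrak s+\gamma)$ bits (Proposition 4.1 and Theorem 4.3). The deterministic complexity is governed by the affine dimension of the class (Proposition 4.4).
- *Characterization (Section 5).* A finite star number forces a polylogarithmic factorization norm. This resolves both questions (Theorem 5.2).

Earlier work and the origins of our tools are discussed in Section 6.

## 2 Preliminaries

We use the model of Filmus et al. (2022). A domain $U$ of size $n\ge2$ and a class $H\subseteq\{\pm1\}^U$ with $|H|\ge2$ are public. A sample $S$ of at most $m\ge 2$ examples from $U\times\{\pm1\}$ is split adversarially among $k\ge2$ players. Points may repeat, with either label. The players exchange bits with a center that has no input. With probability at least $2/3$, the players and the center must agree on a classifier $f\in\{\pm1\}^U$ that makes at most $\mathrm{OPT}$ mistakes on $S$. The classifier need not belong to $H$.

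Let $\mathsf R(H)$ be the least worst-case number of bits of such a protocol with public coins, and let $\mathsf D(H)$ be its deterministic counterpart. We suppress $k$ and $m$ in this notation. Since the center has no input, a protocol of cost $R$ has at most $2^R$ possible outputs once the coins are fixed.

We set $\Lambda=\log(kmn)$, with $\log$ in base two. Tildes hide factors and additive terms polynomial in $\Lambda$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean norm.

**Learnability.** A class $\mathcal H$ of finite VC dimension on an arbitrary universe is *learnable without a promise* if there is a polynomial $P$ such that every restriction of $\mathcal H$ to $n$ points has a protocol of cost $P(k,\log n,\log m)$. Learnability *under the promise* $\mathrm{OPT}\le T(n)$ requires this only on samples that satisfy the promise.

**Label vectors.** Let $v_i(x)$ be the sum of the labels of the examples of player $i$ at $x$, and let $v=\sum_iv_i$. A classifier $f$ makes $(|S|-\langle v,f\rangle)/2$ mistakes. The goal is therefore
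$$\langle v,f\rangle\ \ge\ v^*:=\max_{h\in H}\langle v,h\rangle .$$
These values are integers in $[-m,m]$.

**Star number and factorization norm.** A *star* of size $s$ consists of points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s$ such that $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. The *star number* $\mathfrak s$ is the supremum of the sizes of stars (Hanneke and Yang, 2015). A shattered set gives a star, so $1\le d\le\mathfrak s$. By Sauer's lemma, $|H|\le(n+1)^d$.

For a real matrix $M$, the norm $\gamma_2(M)$ is the least $\gamma$ for which there are vectors with
$$M_{hx}=\langle u_h,w_x\rangle,\qquad \|u_h\|\le\gamma,\qquad \|w_x\|\le1. \tag{1}$$
It is unchanged by duplicating rows or columns and by padding with zeros. On a block-diagonal matrix it is the maximum over the blocks. We write $\gamma$ for the norm of the matrix $(h(x))_{h\in H,x\in U}$, so that $1\le\gamma\le\sqrt n$.

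**Known results.** Besides standard concentration inequalities, we use the following.

- **(F1)** (Lee et al., 2008.) The norm $\gamma_2(M)$ is the maximum, over probability vectors $p$ and $q$, of the sum of the singular values of $\operatorname{diag}(\sqrt p)\,M\operatorname{diag}(\sqrt q)$.
- **(F2)** (Liaw et al., 2017.) Let $Z$ have $r$ independent rows distributed as a standard Gaussian vector $z$. Let $K$ be a bounded set and $u\ge1$. For an absolute constant $C_0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{\omega\in K}\big|\,\|Z\omega\|-\sqrt r\,\|\omega\|\,\big|\le C_0\Big(\mathbb E\sup_{\omega\in K}\langle z,\omega\rangle+u\sup_{\omega\in K}\|\omega\|\Big).$$
- **(F3)** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992.) Two parties holding $a,b\in\{0,1\}^s$ need $\Omega(s)$ bits to decide with bounded error whether $a_i=b_i=1$ for some $i$.
- **(F4)** (Bar-Yossef et al., 2004.) Let $\Delta\ge2$. Two parties holding $a,b\in\{0,\dots,\Delta\}^N$ need $\Omega(N/\Delta^2)$ bits to distinguish $\|a-b\|_\infty\le1$ from $\|a-b\|_\infty=\Delta$ with bounded error.

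## 3 Upper Bound

### 3.1 Slack on the Disagreement Region

The objective $\langle v,\cdot\rangle$ extends linearly to fractional classifiers in $[-1,1]^U$. For $V\subseteq H$, let $\mathrm{DIS}(V)$ be the set of points on which the members of $V$ do not all agree. On this set, a suitable mixture of $V$ stays away from $\pm1$, so it can be perturbed in either direction.

**Lemma 3.1 (Slack).** *If $|V|\ge2$, some convex combination $\bar h$ of members of $V$ satisfies $|\bar h(x)|\le1-1/\mathfrak s$ for all $x\in\mathrm{DIS}(V)$.*

*Proof.* Fix $h_0\in V$. The sets $\{h\ne h_0\}$, for $h\in V$, cover $\mathrm{DIS}(V)$. Take a minimal subcover, given by $h_1,\dots,h_s$. Each of its sets contains a point that lies in none of the others. These points form a star, so $s\le\mathfrak s$. Put
$$\bar h=\frac12h_0+\frac1{2s}\sum_{i=1}^sh_i .$$
If $x$ lies in $j\ge1$ of the sets, then $\bar h(x)=(1-j/s)\,h_0(x)$. ∎

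A fractional classifier that matches the class can be made Boolean cheaply.

**Lemma 3.2 (Exact rounding).** *Suppose all parties know $g\in[-1,1]^U$ with $\langle v,g\rangle\ge v^*$. With $O(k\log^2m)$ bits they can agree on $f\in\{\pm1\}^U$ with $\langle v,f\rangle\ge v^*$.*

*Proof.* Let $J$ be the least power of two exceeding $2m$. For $1\le j\le J$, let $f_j(x)=1$ if $g(x)\ge-1+2j/J$, and $f_j(x)=-1$ otherwise. The average of the $f_j$ is within $2/J$ of $g$ at every point. Hence the average of the values $\langle v,f_j\rangle$ exceeds $v^*-1$.

Split the index range in half. Each player sends $\sum_j\langle v_i,f_j\rangle$ for both halves, and the center announces the better half. The average does not decrease. After $\log J$ repetitions one index remains. Its value is an integer larger than $v^*-1$. ∎

### 3.2 A Sketch with Two Outcomes

The next lemma is the main tool. It makes no sparsity or smallness assumption on the label vector.

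**Lemma 3.3 (Correlate or estimate).** *Suppose the $v_i$ are supported on a public set $D$. Let $B\ge1$, $\delta\in(0,1/4]$, and let $r\ge C\ln(|H|/\delta)$ be an integer. There is a protocol of cost $O(kr\log(kmnr/\delta))$ after which, with probability at least $1-\delta$, all parties hold one of the following:*

*(a) a vector $g\in[-1,1]^U$, supported on $D$, with $\langle v,g\rangle>B$;*

*(b) estimates $\hat v(h)$ such that, for all $h\in H$,*
$$|\hat v(h)-\langle v,h\rangle|\le \frac{C\gamma B}{r}\sqrt{\ln(n/\delta)\ln(|H|/\delta)} .$$

**Proof idea.** We measure $v$ against random tests drawn from the factorization (1). If no vector of $\ell_1$-norm at most $B$ explains the measurements, duality gives outcome (a). Otherwise, any such vector approximates $v$ in the factorization space at rate $r^{-1/2}$. A second batch of tests estimates the residual and gains another factor $r^{-1/2}$.

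*Proof.* **Step 1: The sketch.** Let $W$ be the matrix with columns $w_x$. Draw public independent standard Gaussian vectors $z_1,\dots,z_{2r}$. Set $g_j(x)=\langle z_j,w_x\rangle$ for $x\in D$, and $g_j(x)=0$ elsewhere. For every $c$ supported on $D$,
$$\langle c,g_j\rangle=\langle z_j,Wc\rangle,\qquad\langle c,h\rangle=\langle u_h,Wc\rangle .$$
With probability at least $1-\delta/4$, every $|g_j(x)|$ is at most $\sqrt{2\ln(16nr/\delta)}$. Otherwise the protocol aborts.

Each player sends the numbers $\langle v_i,g_j\rangle$, rounded to multiples of $1/(kr)$. The center broadcasts their sums $y_j$, which satisfy $|y_j-\langle v,g_j\rangle|\le1/r$. This is the only communication, and it has the stated cost. All later choices are made by fixed rules.

Let $G$ be the matrix with rows $g_1,\dots,g_r$, and let $y=(y_1,\dots,y_r)$. Then $\|y-Gv\|\le1$. The parties check whether there is a vector $c$, supported on $D$, with
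$$\|c\|_1\le B,\qquad\|y-Gc\|\le1. \tag{2}$$

**Step 2: The infeasible case.** If there is none, then $y$ lies outside the compact convex set $\{Gc+e:\|c\|_1\le B,\ \|e\|\le1\}$. By separation, some $\lambda$ satisfies
$$\langle\lambda,y\rangle>B\|G^\top\lambda\|_\infty+\|\lambda\| .$$
Therefore
$$\langle v,G^\top\lambda\rangle\ge\langle\lambda,y\rangle-\|\lambda\|>B\|G^\top\lambda\|_\infty .$$
In particular $G^\top\lambda\neq0$, and $g=G^\top\lambda/\|G^\top\lambda\|_\infty$ gives outcome (a).

**Step 3: Every feasible vector has a small residual.** Let $Z$ have rows $z_1,\dots,z_r$, and consider the fixed set $K=\{W(v-c'):\|c'\|_1\le B\}$. Its diameter is at most $2B$, and
$$\mathbb E\sup_{\omega\in K}\langle z,\omega\rangle=B\,\mathbb E\max_x|\langle z,w_x\rangle|\le B\sqrt{2\ln(2n)} .$$
Apply (F2) with $u=\sqrt{\ln(8/\delta)}$. It fails with probability at most $\delta/4$.

Suppose it holds, let $c$ satisfy (2), and put $\omega=W(v-c)\in K$. Then $\|Z\omega\|=\|Gv-Gc\|\le2$, and every point of $K$ has norm at most $\|\omega\|+2B$. Hence
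$$\sqrt r\,\|\omega\|\le2+C_0\Big(B\sqrt{2\ln(2n)}+u\big(\|\omega\|+2B\big)\Big).$$
Our assumption on $r$ ensures $C_0u\le\sqrt r/2$. Rearranging and using $B\ge1$ gives
$$\|\omega\|\le CB\sqrt{\ln(n/\delta)/r}. \tag{3}$$

**Step 4: Estimating the residual.** The parties choose $c$ from the first batch alone and set
$$\hat v(h)=\langle c,h\rangle+\frac1r\sum_{j=r+1}^{2r}\langle u_h,z_j\rangle\big(y_j-\langle c,g_j\rangle\big).$$
Condition on the first batch. Without rounding, the summands are the independent variables $\langle u_h,z_j\rangle\langle z_j,\omega\rangle$. They have mean $\langle u_h,\omega\rangle=\langle v-c,h\rangle$ and subexponential norm $O(\gamma\|\omega\|)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$ their average is within
$$C\gamma\|\omega\|\sqrt{\ln(|H|/\delta)/r}$$
of its mean, for every $h$.

Similarly, with probability at least $1-\delta/4$, we have $\frac1r\sum_{j>r}\langle u_h,z_j\rangle^2\le4\gamma^2$ for every $h$. By Cauchy–Schwarz, rounding then changes $\hat v(h)$ by at most $2\gamma/r$. Together with (3), this gives outcome (b). The four failure probabilities sum to at most $\delta$. ∎

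### 3.3 Communication Bound

**Theorem 3.4 (Upper bound).** *For every class $H$,*
$$\mathsf R(H)=O\big(k\,\mathfrak s\,\gamma\sqrt d\;\Lambda^3\big).$$
*The same bound holds with private coins.*

*Proof.* **Step 1: The invariant.** Fix a maximizer $h^*$. The parties maintain a common set $V\subseteq H$ and a number $E$ such that
$$h^*\in V,\qquad\langle v,h\rangle\ge v^*-E\quad\text{for all }h\in V. \tag{4}$$
Initially $V=H$, and $E$ is the least power of two that is at least $2m$. If $|V|=1$ or $E<1$, they output a member of $V$, which is optimal by (4) and integrality.

Otherwise they run Lemma 3.3 on the vectors $v_i\mathbf 1_D$, with
$$D=\mathrm{DIS}(V),\qquad B=\mathfrak sE,\qquad\delta=\frac1{10(\log m+3)},\qquad r=\big\lceil C\mathfrak s\gamma\sqrt d\,\ln(n/\delta)\big\rceil .$$
We have $\ln(|H|/\delta)\le2d\ln(n/\delta)$ and $d\le\mathfrak s$. For a large enough constant in $r$, the lemma therefore applies, and the error in outcome (b) is at most $E/8$.

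**Step 2: Outcome (a) ends the protocol.** Take $\bar h$ from Lemma 3.1. Since $g$ is supported on $D$, the vector $\bar h+g/\mathfrak s$ belongs to $[-1,1]^U$. By (4),
$$\langle v,\bar h+g/\mathfrak s\rangle>v^*-E+B/\mathfrak s=v^* .$$
Lemma 3.2 turns this vector into a valid output.

**Step 3: Outcome (b) halves the gap.** The members of $V$ agree outside $D$. Thus, up to a common additive constant, $\hat v(h)$ estimates $\langle v,h\rangle$ within $E/8$ for all $h\in V$. Set
$$V'=\Big\{h\in V:\ \hat v(h)\ge\max_{h'\in V}\hat v(h')-E/4\Big\}.$$
Then $h^*\in V'$, and every $h\in V'$ has value at least $v^*-E/4-2(E/8)$. So (4) holds for $(V',E/2)$, and the parties repeat.

**Step 4: Cost.** There are at most $\log m+3$ stages, and all succeed with probability at least $9/10$. Each costs $O(kr\Lambda)$ bits, where $r=O(\mathfrak s\gamma\sqrt d\,\Lambda)$.

The protocol depends on the input only through the label vectors, of which there are at most $(2m+1)^{kn}$ tuples. By the sampling argument of Newman (1991), some fixed list of $O(kn\log m)$ coin values gives success probability at least $2/3$ on every input. The center picks one privately and broadcasts its index with $O(k\Lambda)$ bits. ∎

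**Intuition.** Locating the best hypothesis can be hard because the labels fluctuate on the disagreement region and hide a small advantage. A proper learner has to see through these fluctuations. An improper learner can profit from them: if they are large enough to defeat the sketch, they are large enough to beat the class.

## 4 Lower Bounds

In our reductions only two players receive examples. Alice simulates the first, and Bob simulates all other parties.

### 4.1 Star Number

The argument of Kane et al. (2019) and Filmus et al. (2022) for singletons applies to any star.

**Proposition 4.1.** *If $H$ has a star of size $s$, then learning $H$ on samples of size $2s$ requires $\Omega(s)-O(\log s)$ bits.*

*Proof.* Given $a\in\{0,1\}^s$, Alice creates the examples $(x_i,(-1)^{a_i}h_0(x_i))$. Bob does the same with $b$. Then $v(x_i)=2(1-a_i-b_i)\,h_0(x_i)$.

If no $i$ has $a_i=b_i=1$, then no classifier has a larger value than $h_0$. If $a_i=b_i=1$, then $\langle v,h_i\rangle=\langle v,h_0\rangle+4$. After learning $f$, the parties compare $\langle v,f\rangle$ with $\langle v,h_0\rangle$ using $O(\log s)$ bits. The claim follows from (F3). ∎

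### 4.2 Factorization Norm

We first extract many orthogonal directions from a large factorization norm. Products of vectors are taken coordinatewise.

**Lemma 4.2.** *There are a probability vector $q$ on $U$, an integer $1\le N\le n$, a number $\rho\in(0,1]$, orthonormal vectors $e_1,\dots,e_N\in\mathbb R^U$ and hypotheses $h_1,\dots,h_N\in H$ such that*
$$\langle e_i,\sqrt q\,h_i\rangle\ge\rho\quad\text{for all }i,\qquad\rho\sqrt N\ge\frac{\gamma}{2(1+\ln n)} .$$

*Proof.* Take optimal $p$ and $q$ in (F1). Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros. Since $\gamma\le2\sum_{i\le n}\sigma_{2i-1}$, some $N\le n$ satisfies $N\sigma_{2N-1}\ge\gamma/(2(1+\ln n))$. Put $\rho=\sqrt N\,\sigma_{2N-1}$.

For any subspace $L$ of dimension less than $N$, the Eckart–Young theorem gives
$$\sum_hp_h\operatorname{dist}(\sqrt q\,h,L)^2\ \ge\ \sum_{j\ge N}\sigma_j^2\ \ge\ N\sigma_{2N-1}^2=\rho^2 .$$
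We can therefore successively choose $h_i$ with $\sqrt q\,h_i$ at distance at least $\rho$ from the span of $e_1,\dots,e_{i-1}$. Let $e_i$ be the normalized residual. Finally, $\rho\le\|\sqrt q\,h_1\|=1$. ∎

**Theorem 4.3 (Lower bound).** *If $m\ge3n^2$, then $\mathsf R(H)\ge\Omega(\gamma/\log n)-O(\log n)$.*

**Proof idea.** We encode an instance of (F4) along the directions $e_i$, with random signs. A large coordinate creates a good hypothesis. Without one, good improper classifiers may still exist, but a short protocol has too few possible outputs to name one.

*Proof.* **Step 1: Encoding.** Consider a protocol of cost $R$, and set
$$t=\sqrt{2(R+6)},\qquad\Delta=\lceil(t+3)/\rho\rceil .$$
Then $2\le\Delta\le(t+4)/\rho$. We claim that
$$N/\Delta^2=O(R+\log n). \tag{5}$$
This is trivial if $\Delta>\sqrt N$, so assume $\Delta\le\sqrt N$.

Let $(a,b)$ be an instance of (F4). Alice and Bob draw shared independent uniform signs $\xi_1,\dots,\xi_N$, independently of the learner's coins. They form
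$$A_1=\sqrt q\sum_i\xi_ia_ie_i,\qquad A_2=-\sqrt q\sum_i\xi_ib_ie_i .$$
By Cauchy–Schwarz, $\|A_j\|_1\le\Delta\sqrt N\le n$. Let $v_j$ be $nA_j$ rounded to the nearest integer vector. Player $j$ takes $|v_j(x)|$ copies of each point $x$, labeled by the sign of $v_j(x)$. The total sample size is at most $2n^2+n\le m$.

For every $f\in\{\pm1\}^U$,
$$\Big|\frac{\langle v,f\rangle}n-Y(f)\Big|\le1,\qquad\text{where}\quad Y(f)=\sum_i\xi_i(a_i-b_i)\langle e_i,\sqrt q\,f\rangle .$$
The parties run the learner and compute the value of its output $f$ with $O(\log n)$ further bits. They accept if $\langle v,f\rangle/n>t+1$.

**Step 2: The case $\|a-b\|_\infty\le1$.** For a fixed $f$, the squared coefficients of the signs in $Y(f)$ sum to at most $\|\sqrt q\,f\|^2=1$. Hoeffding's inequality gives $\Pr[Y(f)>t]\le e^{-t^2/2}$.

Once the learner's coins are fixed, its output belongs to a set of at most $2^R$ classifiers that does not depend on $\xi$. Acceptance requires $Y(f)>t$ for one of them. It therefore has probability at most $2^Re^{-t^2/2}\le e^{-6}$.

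**Step 3: The case $|a_i-b_i|=\Delta$ for some $i$.** With probability $1/2$, the $i$-th term of $Y(h_i)$ is at least $\Delta\rho\ge t+3$. The sum of the other terms is symmetric and independent of this term. Hence $v^*/n\ge t+2$ with probability at least $1/4$, and the parties accept with probability at least $1/6$.

**Step 4: Conclusion.** A constant number of independent repetitions distinguishes the two cases, so (F4) gives (5). Consequently
$$\rho^2N\le(t+4)^2N/\Delta^2=O\big((R+\log n)^2\big),$$
and Lemma 4.2 completes the proof. ∎

For $m\ge3n^2$, we have thus shown that every class satisfies
$$\widetilde\Omega(\mathfrak s+\gamma)\ \le\ \mathsf R(H)\ \le\ \widetilde O\big(k\,\mathfrak s\gamma\sqrt d\big)\ \le\ \widetilde O\big(k(\mathfrak s+\gamma)^{5/2}\big). \tag{6}$$

### 4.3 Deterministic Protocols

Let $\dim H$ be the dimension of the span of $\{h-h_0:h\in H\}$, for any $h_0\in H$.

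**Proposition 4.4.** *If $m\ge2n$, then $\dim H\le\mathsf D(H)\le O(k\dim H\cdot\log m)$.*

*Proof.* For the upper bound, choose a basis of the form $\{h_j-h_0\}$. The players send $\langle v_i,h_j-h_0\rangle$, and the center broadcasts the sums. These determine a maximizer.

For the lower bound, choose a set $X$ of $\dim H$ points whose columns in the matrix $(h(x)-h_0(x))$ are linearly independent. For $a,b\in\{0,1\}^X$, let the input $(a,b)$ have label vectors $v_1=a$ and $v_2=-b$.

Suppose $(a,a)$ and $(b,b)$ have the same transcript. By the rectangle property, $(a,b)$ and $(b,a)$ share this transcript and its output $f$. Correctness on these two inputs gives
$$\max_h\langle a-b,h\rangle\le\langle a-b,f\rangle\le\min_h\langle a-b,h\rangle .$$
Thus $\langle a-b,h-h_0\rangle=0$ for all $h$, which forces $a=b$. There are therefore at least $2^{\dim H}$ transcripts. ∎

## 5 Characterization of Learnable Classes

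### 5.1 Factorization under a Finite Star Number

For a fixed class, the two parameters in (6) reduce to one.

**Lemma 5.1.** *With $t=2\mathfrak s+2$, we have $\gamma\le\big(3t^3\ln(n+1)\big)^{t}$.*

**Proof idea.** We split the rows along a balanced column. The columns can then be split so that the off-diagonal part consists of a few strictly simpler blocks. The two diagonal blocks contribute only the maximum of their norms.

*Proof.* Let $M$ be a sign matrix and $\sigma\in\{\pm1\}$. A *$\sigma$-diagonal* of size $j$ consists of rows $h_1,\dots,h_j$ and columns $x_1,\dots,x_j$ such that $h_i(x_l)=\sigma$ exactly when $i=l$. Let $\tau(M)$ be the sum, over the two signs, of the largest size of a $\sigma$-diagonal. Passing to a submatrix cannot increase either size.

A diagonal of size $j$ gives a star of size $j-1$ centered at its last row. So the matrix of $H$ has $\tau\le2\mathfrak s+2$.

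Let $\Gamma(t,z)$ be the largest factorization norm of a sign matrix with $\tau\le t$ and at most $z$ distinct rows. Only empty matrices have $\tau=0$, so $\Gamma(0,z)=0$. Also, $\Gamma(t,z)\le1$ for $z<2$. Now let $M$ have $\tau(M)\le t$ and $z\ge2$ rows, all distinct.

**Step 1: Small distinguishing sets.** For any sign vector $\varphi$ indexed by the columns, there is a set of at most $t$ columns that distinguishes $\varphi$ from every row different from it.

Indeed, take a minimal distinguishing set $X$. For each $x\in X$, some row differs from $\varphi$ at $x$ and nowhere else in $X$. The columns of $X$ with $\varphi(x)=-\sigma$, together with their rows, form a $\sigma$-diagonal. Hence $|X|\le t$. The same statement holds with rows and columns exchanged.

**Step 2: A balanced column.** Apply Step 1 to the vector of column majorities. At least $z-1\ge z/2$ rows differ from it. So, in some column $x$, at least $z/(2t)$ rows take the minority sign. The two row sets $H_\sigma=\{h:h(x)=\sigma\}$ then both have size at most $(1-\frac1{2t})z$.

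**Step 3: Splitting the columns.** Apply the transposed form of Step 1 to the column $x$. This gives a set $F$ of at most $t$ rows such that every column that is not a copy of $x$ differs from $x$ on some $h\in F$. Assign each such column to one such $h$, and let $X_h$ be the set of columns assigned to $h$.

Suppose $h\in F\cap H_\sigma$. Then $h(x)=\sigma$, the row $h$ equals $-\sigma$ on $X_h$, and the column $x$ equals $-\sigma$ on $H_{-\sigma}$. Any $\sigma$-diagonal in the block $H_{-\sigma}\times X_h$ can therefore be extended in $M$ by the pair $(h,x)$. It follows that this block has $\tau\le t-1$.

Put $X^\sigma=\bigcup_{h\in F\cap H_\sigma}X_h$. The entries of $M$ are partitioned into:

- a block-diagonal part, with blocks $H_+\times X^+$ and $H_-\times X^-$;
- at most $t$ blocks with $\tau\le t-1$;
- the copies of the column $x$, which together have norm $1$.

**Step 4: The recurrence.** By the triangle inequality,
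$$\Gamma(t,z)\le\Gamma\big(t,(1-\tfrac1{2t})z\big)+t\,\Gamma(t-1,z)+1 .$$
After at most $2t\ln z$ iterations, the second argument falls below $2$. Thus
$$\Gamma(t,z)\le1+2t\ln z\,\big(t\,\Gamma(t-1,z)+1\big).$$
Induction on $t$ gives $\Gamma(t,z)\le(6t^2\ln z)^t$ for $z\ge2$. Finally, take $t=2\mathfrak s+2$ and $z=|H|$, so that $\ln z\le\frac t2\ln(n+1)$. ∎

### 5.2 Main Theorem

**Theorem 5.2 (Characterization).** *A class $\mathcal H$ of finite VC dimension is learnable without a promise if and only if its star number $\mathfrak s$ is finite. More precisely:*

1. *If $\mathfrak s<\infty$, then $O_{\mathfrak s}\big(k\Lambda^3(\log n)^{2\mathfrak s+2}\big)$ bits suffice on every domain of size $n$.*
2. *If $\mathfrak s=\infty$, then for every large $n$, some domain of size $n$ requires $\Omega(n)$ bits with $k=2$ and $m=2n$. Moreover, $\mathcal H$ is not learnable under any promise $\mathrm{OPT}\le T(n)$ with $T(n)=\log^{\omega(1)}n$.*
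3. *Deterministic protocols learn $\mathcal H$ without a promise if and only if $\mathcal H$ is finite.*

*Proof.* **1.** Restricting the domain does not increase the star number, and a restriction with one hypothesis needs no communication. For all other restrictions, combine Theorem 3.4 and Lemma 5.1. If $m$ is not known, the players first announce their sample sizes.

**2.** Let $U$ be the set of points of a star of size $n$, and apply Proposition 4.1. Under the promise, use only $s=\min\{n,\lfloor T(n)/2\rfloor\}$ of these points. The samples in that reduction have $\mathrm{OPT}\le2s\le T(n)$, and $s$ exceeds every polynomial in $\log n$.

**3.** For a finite class, every restriction has dimension at most $|\mathcal H|$, so Proposition 4.4 gives a protocol. Conversely, if the span of the functions $h-h_0$ has finite dimension $j$, then some $j$ points determine every hypothesis, and $|\mathcal H|\le2^j$. An infinite class therefore has, for every $n$, a restriction of dimension $n$ to $n$ points. By Proposition 4.4, this restriction requires $n$ bits with $m=2n$. ∎

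Filmus et al. (2022) show that every VC class is learnable under a polylogarithmic promise. By Theorem 5.2, a class either needs no promise at all or is subject to the same limitation as singletons.

### 5.3 Illustrative Examples

*Thresholds.* Two non-central members of a star that flip the same sign are incomparable in the pointwise order. A chain thus contains at most two non-central members of any star, and thresholds have $\mathfrak s\le2$.

Each prefix of $\{1,\dots,n\}$ is a disjoint union of $O(\log n)$ dyadic intervals, and each point lies in $O(\log n)$ dyadic intervals. This gives a factorization with $\gamma=O(\log n)$. The infinite class of thresholds on $\mathbb R$ is therefore learnable with $O(k\Lambda^4)$ bits.

*Decision stumps.* Stumps on $\ell$ real features form $2\ell$ chains, so $\mathfrak s\le4\ell$ and $d=O(\log(2\ell))$. Concatenating the factorizations of the $\ell$ features gives $\gamma=O(\sqrt\ell\log n)$. The best stump can be matched with $O\big(k\ell^{3/2}\sqrt{\log(2\ell)}\,\Lambda^4\big)$ bits.

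*Parities.* Let $U=\mathbb F_2^\ell$ and $n=2^\ell$. The points of a star are linearly independent and a basis is shattered, so $\mathfrak s=\ell$. All singular values of the Hadamard matrix equal $\sqrt n$, and (F1) gives $\gamma=\sqrt n$. For constant $k$ and $m=3n^2$, (6) yields $\mathsf R(H)=\widetilde\Theta(\sqrt n)$.

Hence the dependence on $\mathfrak s$ in Theorem 5.2 cannot be made polynomial. Since singletons have $\gamma\le3$ and $\mathfrak s\ge n-1$, neither parameter can be dropped from (6).

**Remark 5.3 (Improper output is necessary for thresholds).** On $\{1,\dots,2s\}$, let $h_\theta(x)=1$ exactly when $x\le\theta$. Given $a,b\in\{0,1\}^s$, two players can form $v(2i-1)=a_i+b_i$ and $v(2i)=-(a_i+b_i)$. Then $v^*=2\max_i(a_i+b_i)$. Evaluating an optimal threshold solves the problem in (F3), so proper protocols need $\Omega(n)$ bits.

## 6 Related Work and Discussion

**Comparison with distributed boosting and sampling.** The deterministic protocol of Filmus et al. (2022) reaches error $\mathrm{OPT}$ with $\widetilde O(kd(\mathrm{OPT}+1))$ bits. Kane et al. (2019) reach excess error rate $\epsilon$ with $\widetilde O_d(\epsilon^{-2+2/(d+1)})$ transmitted examples, and show that improper learning can be exponentially cheaper than proper learning on realizable data. For exact learning of noisy samples, both upper bounds are polynomial in the sample size, even for thresholds. Theorem 3.4 depends on the sample size only logarithmically. The agnostic lower bounds in those papers come from singletons. Theorem 4.3 gives a second obstruction, and (6) shows that, up to polynomial factors, there is no third.

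**Relationship with active learning.** Hanneke and Yang (2015) introduced the star number to describe label complexity. Eliminating hypotheses by working on their disagreement region is standard in agnostic active learning (Balcan et al., 2006). Our use of that region as room for an improper perturbation is what permits exact optimality at high noise.

Steps 1 and 2 of Lemma 5.1 follow the specifying-set argument of Hegedűs (1995). The lemma is also related to the structure theory of Atminas (2022) for graphs that exclude induced matchings and their complements, though our proof does not use that theory.

**Relationship with sketching and factorization.** Lemma 3.3 combines $\ell_1$ recovery (Candès et al., 2006), a bias correction as in sparse regression (Zhang and Zhang, 2014), and linear sketching (Alon et al., 1999). Here the failure of recovery is itself a useful outcome. Gopalan et al. (2025) obtain a quadratic saving through a different debiasing scheme, for estimating a single expectation.

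The factorization norm also governs linear queries and agnostic learning under non-interactive local privacy (Edmonds et al., 2020), and it approximates hereditary discrepancy (Matoušek et al., 2020). The selection of a singular-value scale in Lemma 4.2 is similar to an argument in the latter work.

## 7 Conclusion

A class can be learned to optimal error with polylogarithmic communication, at every noise level, exactly when its star number is finite. For classes on finite domains, the star number and the factorization norm determine the randomized complexity up to a fixed polynomial and logarithmic factors, while the affine dimension determines the deterministic complexity. Our results concern communication only. We leave open the polynomial gap in (6) and the running time for implicitly described classes.
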